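# Learning to Schedule Packets with Deadlines over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller sends packets one at a time over $K$ channels, and a packet that is unfinished after $d$ slots is discarded. Known learning guarantees for this problem assume independent and identically distributed completion times. We let the channel capacities vary arbitrarily and determine the minimax throughput regret up to logarithmic factors. Without a deadline it is $\tilde\Theta(K^{1/3}T^{2/3})$. With a polylogarithmic deadline and acknowledgment feedback it is nearly linear in $T$, already for two channels with three capacity levels. If the controller also sees the progress of its current packet, the regret returns to $\tilde\Theta(K^{1/3}T^{2/3})$. Our policy improves on the $T^{3/4}$ rate of block-based learning. It explores on a random Cantor set and pays for the resulting variance by betting on its own estimates.**

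## I. Introduction

Consider a base station that collects time-sensitive packets over $K$ channels. One channel is active at a time, and a transmission that outlasts a deadline $d$ is interrupted and lost. Liu and Fang [15] obtain $\tilde O(\sqrt T)$ regret in this setting when the completion times of each channel are independent and identically distributed (iid).

Fading and interference, however, depend on time, so the duration of a transmission depends on when it starts. Two controllers on the same channel may then have different packets interrupted, merely because their start times are out of phase. A controller that leaves a channel also loses track of the phase it would have had by staying. We ask whether learning is still possible, and what feedback it needs.

The table gives the minimax regret against the best fixed channel.

| | Acknowledgments only | Progress feedback |
|---|---|---|
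| No deadline | $\tilde\Theta(K^{1/3}T^{2/3})$ | $\tilde\Theta(K^{1/3}T^{2/3})$ |
| $20\log_2T\le d\le \mathrm{polylog}\,T$ | $\tilde\Theta(T)$ | $\tilde\Theta(K^{1/3}T^{2/3})$ |

There are three contributions.

- With acknowledgments only, deadlines force regret $\tilde\Omega(T^{1-O(1/d)}/d)$. This holds although the controller may idle and interrupt at will (Theorem 1).
- With progress feedback, a polynomial-time policy has regret $\tilde O(K^{1/3}T^{2/3})$ for every deadline. It also competes with the best interruption rule in any finite class (Theorem 2).
- This rate is optimal (Theorem 3).

### A. More motivating scenarios

**Shared servers.** The speed available to a job depends on other tenants. A server may report only that a job has finished, or it may report progress continually. In the worst case, these two interfaces differ sharply once jobs can time out.

**Video download.** A client fetches chunks from one of several servers and abandons late chunks. It sees the bytes arrive, so it has progress feedback.

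### B. Related work

**Learning with interruptions.** The works [5], [15], [16] assume iid trials. Huang, Golubchik and Huang [14] allow adversarial service, but make a new decision in each slot. In our model, if every capacity is zero or a whole packet, the problem is the adversarial bandit of [3].

**Switching costs and stateful policies.** Bandits with switching costs have regret $\tilde\Theta(K^{1/3}T^{2/3})$ [2], [8]. Feige, Koren and Tennenholtz [9] showed that competing with finite-state policies can cost $\Omega(T/\log^{3/2}T)$. Theorem 1 uses their idea of hiding a small advantage in the multiscale noise of [8]. Their instance relies on a specially designed transition rule. Here transmissions cannot overtake each other and all packets have equal value, so the confusion must come from the deadline itself.

**Ingredients of the policy.** We use lazy experts [11], combined over intervals in the spirit of [7], and log-barrier mirror descent [1], [10]. Our estimator telescopes over scales as in multilevel Monte Carlo [12]. Square-root exploration schedules appear in non-stationary bandits [4], [6]. The new step is a local bet whose gain cancels the variance of clustered exploration.

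## II. Problem formulation

Time is divided into slots $1,\dots,T$. In slot $t$, channel $k\in[K]$ can carry a fraction $x_k(t)\in[0,1]$ of a packet. The capacities are arbitrary, fixed in advance and unknown. We assume $2\le K\le T/2$.

In each slot the controller continues its current packet, starts a new packet on any channel, or idles. The last two choices drop any unfinished packet. A packet is completed as soon as its accumulated capacity reaches 1, and the surplus in that slot is lost. A packet that is unfinished after $d\le\infty$ slots is dropped.

Under **acknowledgment feedback**, the controller sees only its completions. Under **progress feedback**, it also sees $x_k(t)$ for the channel it uses in slot $t$.

An *interruption rule* decides deterministically, from the sequence of capacities the current packet has received, whether to drop it. The default rule waits until the deadline. Fix a finite set $\mathcal R$ of rules containing the default. For example, $\mathcal R$ may contain all fixed interruption times, as in [15, Section V]. The *static policy* $(k,r)$ sends packets back to back on channel $k$ from slot 1 under rule $r$.

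Writing $G^\pi$ for the number of packets completed by a policy $\pi$, we define

$$\mathrm{Regret}^\pi(T)=\max_{k\in[K],\,r\in\mathcal R}G^{(k,r)}-E[G^\pi].$$

Our lower bounds use only the default rule. Throughput is the objective here, and we do not treat a separate reward subject to a throughput constraint. The letters $c,C$ denote positive absolute constants.

## III. Limits of acknowledgment feedback

Without deadlines, the phase is harmless.

**Proposition 1.** If $d=\infty$ and $\mathcal R$ contains only the default rule, acknowledgment feedback allows regret $O((K\log K)^{1/3}T^{2/3})$.

*Proof.* On one channel, a packet that starts earlier finishes no later. Hence sending back to back from the start of an interval completes at most one packet fewer there than the static policy. As in [2], run Exp3 [3] on blocks of length $B$. The regret is $O(T/B+\sqrt{TBK\log K}+B)$. Take $B=\lceil (T/(K\log K))^{1/3}\rceil$. ∎

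A deadline changes the picture.

**Theorem 1.** Let $200\le d\le T/10$. For every policy $\pi$ with acknowledgment feedback, there are capacities in $\{0,\frac13,\frac23\}$ such that

$$\mathrm{Regret}^\pi(T)\ \ge\ \frac{c\,T^{1-C/d}}{d\,\log^{7/2}T}-1 .$$

For fixed $d$, the exponent approaches 1 as $d$ grows. For $d$ of order $\log T$, the bound is $\Omega(T/\log^{9/2}T)$. We do not determine the exact exponent for fixed $d$.

**Remark 1.** All capacities are multiples of $\frac13$. The theorem therefore still holds if the controller's capacities are multiplied by any factor in $[1,\frac32)$ while the benchmark's are unchanged.

## IV. Online policy with progress feedback

While it stays on a channel, the controller can simulate every phase and follow the best one. This costs $\tilde O(\sqrt B)$ over a stay of length $B$, and the cost recurs at each visit. Exp3 on blocks therefore gives only $\tilde O(T/\sqrt B+\sqrt{KTB})$, which is of order $T^{3/4}$ at best.

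**Holding a channel.** Let $B=4^h$ be the largest power of 4 not exceeding $(T/K)^{2/3}$. Cut the horizon into blocks of length $B$, and split each block recursively into four equal children.

For such an interval $I$, a *chain* starts at some slot of $I$ and then sends back to back under some rule in $\mathcal R$. Let $V_k(I)$ be the largest number of completions in $I$ of a chain on channel $k$. With $\kappa\ge1$ a sufficiently large constant multiple of $\sqrt{\log(T|\mathcal R|)}$, define

$$S_k(I)=\sum_{J\text{ child of }I}W_k(J),\qquad W_k(I)=\max\{V_k(I),\,S_k(I)-2\kappa\sqrt{|I|}\},$$

and $D_k(I)=W_k(I)-S_k(I)$. A single slot has $S_k(I)=0$. Without the subscript, these symbols denote vectors in $\mathbb R^K$.

Lemma 1 provides a routine $\mathrm{Hold}(k,I)$. It reveals $D_k(I)$ and completes at least $W_k(I)-\kappa\sqrt{|I|}$ packets in expectation.

**Probing the channels.** For a probability vector $p$ with positive entries, put

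$$\mu_p(y)=\frac{\sum_kp_k^2y_k}{\sum_kp_k^2},\qquad (y,y')_p=\sum_kp_k^2\,(y_k-\mu_p(y))\,y'_k .$$

This form is symmetric, and $|y|_p^2:=(y,y)_p=\min_\mu\sum_kp_k^2(y_k-\mu)^2$. Set

$$\theta=\frac1{2h+2},\qquad a_j=\frac{\theta(1-\theta)^{3j}}{24\kappa\,4^j},\qquad b_j=(1-\theta)^2a_{j-1}.$$

**Algorithm 1** $\mathrm{Probe}(I,p)$, for $|I|=4^j$

1. If $j=0$, idle and return the zero vector.
2. By a fair coin, declare either the first two or the last two children *active*, and call them $A,A'$. The other two are *held*. Process the children in time order.
3. On each held child $J$, draw $k\sim p$, run $\mathrm{Hold}(k,J)$, and set $\hat D_J=D_k(J)\mathbf e_k/p_k$.
4. On $A$, obtain $Y_A=\mathrm{Probe}(A,p)$. Set $p'_k=p_k+2b_jp_k^2(Y_{A,k}-\mu_p(Y_A))$.
5. On $A'$, obtain $Y_{A'}=\mathrm{Probe}(A',p')$.
6. Return $Y=2\big(Y_A+Y_{A'}+\sum_{J\text{ held}}\hat D_J\big)$.

**Algorithm 2** Online policy $\pi^{\mathrm{on}}$

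1. Let $p_1$ be uniform, and let $\Psi(v,p)=\sum_k\big(\frac{v_k}{p_k}-1-\ln\frac{v_k}{p_k}\big)$.
2. On the $i$-th full block $I_i$, obtain $Y_i=\mathrm{Probe}(I_i,p_i)$.
3. Let $p_{i+1}$ maximize $a_h\langle v,Y_i\rangle-\Psi(v,p_i)$ over probability vectors $v$.

**Intuition.** Only two of four children are active, so the restart costs at each scale total $\tilde O(\sqrt B)$ per block. Such clustered samples have large variance when neighboring estimates are correlated. But in that case the bet in step 4 is profitable. Its expected gain is precisely the cross term in $b_jE|Y_A+Y_{A'}|_p^2$.

**Theorem 2.** Under progress feedback, for every deadline and all capacities,

$$\mathrm{Regret}^{\pi^{\mathrm{on}}}(T)\le C\,K^{1/3}T^{2/3}\log^2T\,\sqrt{\log(T|\mathcal R|)} .$$

The running time is polynomial in $T$, $K$ and $|\mathcal R|$, counting each evaluation of a rule as one step.

## V. Optimality of the rate

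**Theorem 3.** Let $20\log_2T\le d\le\infty$. For every policy $\pi$ with progress feedback, there are capacities such that

$$\mathrm{Regret}^\pi(T)\ge c\,K^{1/3}T^{2/3}/\log T-C.$$

Progress feedback determines the acknowledgments. Thus Proposition 1, Theorems 1–3 and the trivial bound $T$ give all four entries of the table.

## VI. Analysis

The lemmas stated in this section are proved in the Appendix.

### A. Preliminary technical lemmas

We use two published results.

- **Lazy experts [11].** Consider $N$ experts over $n$ rounds, with rewards in $[0,1]$ that are fixed in advance and fully observed. Some algorithm has expected regret plus expected number of switches at most $C\sqrt{n\log(2N)}$. See also [13].
- **Switching costs [8].** Consider a $K$-armed bandit over $n\ge\max\{K,6\}$ rounds. Against every player, some fixed rewards in $[0,1]$ make the expected regret plus expected number of switches at least $cK^{1/3}n^{2/3}/\log n$.

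**Lemma 1.** (Holding) We have $0\le W_k(I)\le|I|$ and $-2\kappa\sqrt{|I|}\le D_k(I)\le3$. There is a routine $\mathrm{Hold}(k,I)$ that reveals $D_k(I)$ and completes at least $W_k(I)-\kappa\sqrt{|I|}$ packets in expectation.

**Lemma 2.** (Probing pays for its variance) For $|I|=4^j$ with $j\le h$, $\mathrm{Probe}(I,p)$ is well defined. Its output $Y$ and its number of completions $G$ satisfy $E[Y]=S(I)$, $|Y|_p\le12\kappa4^j$, and

$$E[G]\ \ge\ \langle p,S(I)\rangle+a_jE|Y|_p^2-5\kappa j2^j. \tag{1}$$

### B. Proof of Theorem 1

We construct random capacities, so it suffices to treat deterministic policies. Put

$$w=\min\{\lfloor d/50\rfloor,\lceil\log_2T\rceil\},\quad \Lambda=\lfloor3d/5\rfloor,\quad q=T^{-8/w}/16,\quad \varepsilon=q/8,\quad n=\lfloor T/(2\Lambda)\rfloor-1 .$$

**The ON slots.** A fair coin makes channel 1 or channel 2 *live*. All other channels have capacity zero, and using them counts as idling. A slot is *ON* if the live channel has positive capacity in it.

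Slot 1 is ON with probability $\frac12$. All other ON slots lie in *windows* centered at $\Lambda,2\Lambda,\dots,2n\Lambda$, with offsets $-w,\dots,w$ from the center. The ON sets of the windows are independent, and their laws alternate.

- Odd windows are *mixing* windows. An ON set has probability proportional to $q^{a+b}$. Here $a$ counts the offsets in $\{-w+1,\dots,0\}$ that are not ON, and $b$ is the largest positive ON offset, or 0 if there is none. The first slot is thus an independent fair coin.
- Even windows are *test* windows. The ON set has at least two elements and has probability proportional to $q^\rho$, where $\rho$ is its largest absolute offset.

Let $z_u=(2u-1)\Lambda-w$. *Period* $u$ is $[z_u,z_{u+1})$. It contains a mixing window followed by a test window.

If a test window has exactly two ON slots, they form a *pair*. The *color* of a pair is the parity of the number of earlier ON slots.

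Test sets with a given $\rho$ have total weight at most $2(4q)^\rho$, and three pairs have weight $q$. Hence a pair occurs with probability $\sigma\ge\frac14$.

Call the ON slots *regular* if:

- every mixing window has at least three of them;
- no window's last slot is ON;
- no test window's first slot is ON.

A mixing window violates this with probability at most $w^2q^{w-2}+(2q)^w$, and a test window with probability at most $2(4q)^{w-1}$. Since $w\ge4$, regularity fails with probability at most $T^{-3}$.

**The capacities.** Let $L=1+\lceil\log_2n\rceil$. Attach an independent variable with density $\frac12e^{-|x|}$ to each dyadic subinterval of $\{1,\dots,2^{L-1}\}$. Let $Z_u$ be the sum of the $L$ variables whose intervals contain $u$. Let $f(x)$ be $\frac34+\frac{x}{20\sqrt L}$ clipped to $[\frac12,1]$.

Given $Z$ and the ON slots, a pair of color $i$ in period $u$ is independently *weak* with probability $\varepsilon f(Z_u+i/L)$, and *strong* otherwise. Both slots of a weak pair have capacity $\frac13$. Every other ON slot has capacity $\frac23$.

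No packet can reach two test windows. So two ON slots complete a packet unless they are a weak pair, and one ON slot never does.

Consider a packet started just after an ON slot of a mixing window. Since $\Lambda+2w\le d<2\Lambda-2w$,

$$\text{its deadline falls between the next test window and the next mixing window.} \tag{2}$$

**The benchmark.** Let $M$ be the number of ON slots, numbered in time order. Under regularity, the static policy on the live channel consumes them in groups $(1,2),(3,4),\dots$. By (2), a failure on a weak pair preserves this grouping. The policy thus completes at least $(M-1)/2$ packets, minus the number of weak pairs of color 0. Period $u$ contains such a pair with probability $\frac12\sigma\varepsilon E f(Z_u)$.

**The controller.** Let $U_u$ count the ON slots that are idled in period $u$ or belong to a dropped packet whose last slot is in period $u$. Then $2G^\pi\le M-\sum_uU_u$.

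Let $H_u=1$ if the packet sent in slot $z_u$ has already received positive capacity, and $H_u=0$ otherwise. The controller's *phase* is

$$\chi_u=\big(\#\{\text{ON slots before }z_u\}-H_u\big)\bmod 2 .$$

The following lemmas hold conditionally on the choice of live channel.

**Lemma 3.** (Deviations do not pay) $E[U_u]\ge\sigma\varepsilon\,Ef(Z_u+\chi_u/L)-3T^{-3}$.

**Lemma 4.** (The phase stays hidden) If the controller does not use the live channel in slot 1, then
$$\mathbb P\{\chi_u=1,\ |Z_u|\le3\sqrt L\}\ge cq^3/w^2 .$$

By Lemma 3, the expected regret is at least

$$\frac{\sigma\varepsilon}2\sum_{u=1}^nE\big[f(Z_u+\chi_u/L)-f(Z_u)\big]-1 .$$

The bracket is nonnegative, and it equals $1/(20L^{3/2})$ on the event in Lemma 4. The hypothesis of that lemma holds with probability at least $\frac12$. So the expected regret is at least $cnq^4/(w^2L^{3/2})-1$. Finally, $n\ge cT/d$ and $q^4\ge cT^{-C/d}$. ∎

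### C. Proof of Theorem 2

Write $\eta=a_h$. Consider one block, with distribution $p$, estimate $Y$ and next distribution $p^+$. The optimality condition for $p^+$ gives, for every positive probability vector $v$,

$$\eta\langle v-p^+,Y\rangle=\Psi(v,p)-\Psi(v,p^+)-\Psi(p^+,p).$$

Put $\zeta_k=\eta p_k(Y_k-\mu_p(Y))$. Lemma 2 gives $|\zeta_k|\le\frac14$, so

$$\eta\langle p^+-p,Y\rangle-\Psi(p^+,p)\le\sum_k\max_{s>-1}\{\zeta_ks-s+\ln(1+s)\}=\sum_k\big(-\zeta_k-\ln(1-\zeta_k)\big)\le\eta^2|Y|_p^2 .$$

Let $(k,r)$ be the best static policy, and take $v=(1-\frac1T)\mathbf e_k+\frac1Tp_1$. Then $\Psi(v,p_1)\le K\ln T$. Summing over blocks yields

$$\sum_i\big(\langle p_i,Y_i\rangle+\eta|Y_i|_{p_i}^2\big)\ \ge\ \sum_i\langle v,Y_i\rangle-\frac{K\ln T}{\eta}.$$

Take expectations and apply (1). The variance terms cancel, leaving

$$E[G^{\pi^{\mathrm{on}}}]\ge\sum_iS_k(I_i)-1-\frac{K\ln T}\eta-\frac{5\kappa hT}{\sqrt B}.$$

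In block $I_i$, the static policy completes at most $V_k(I_i)+1\le S_k(I_i)+4$ packets. Fewer than $B$ slots lie outside full blocks. Since $(1-\theta)^h\ge\frac12$, we have $1/\eta\le384\kappa(h+1)B$. The regret is therefore at most

$$C\kappa\log^2T\,\big(KB+T/\sqrt B\big).$$

The choice of $B$ proves the theorem. ∎

### D. Proof of Theorem 3

Let $n=\lfloor T/2\rfloor$, which we may assume is at least 6. Given bandit rewards $r_k(g)\in[0,1]$, put $p_k(g)=\frac12+r_k(g)/8$. Independently for each channel $k$ and round $g$, set the capacities as follows.

- With probability $p_k(g)$, the round is *marked* and $x_k(2g-1)=1-4^{-g}$.
- In a marked round, $x_k(2g)=4^{-g}/2$. In an unmarked round, $x_k(2g)$ takes this value with probability $(\frac34-p_k(g))/(1-p_k(g))$.

All remaining capacities are zero. The even slot is positive with probability $\frac34$, whatever the reward.

Since $\sum_{g'\ge g}4^{-g'}/2<4^{-g}$, packets are completed only in the odd slots of marked rounds. A packet is completed there exactly when it has already received something.

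With probability $1-O(T^{-3})$, the unmarked runs are too short for a static policy to reach its deadline. The static policy on $k$ then completes a packet in each marked round except possibly the first. Its expected count is at least $\sum_gp_k(g)-C$.

Let $k_g,k'_g$ be the controller's channels in slots $2g-1,2g$. When it idles, we keep the previous channel. Suppose $k_{g+1}\ne k_g$. Then either $k'_g\ne k_g$, or the controller changes channel at slot $2g+1$. After a change at slot $2g$, that slot is empty with probability $\frac14$. So the probability of entering slot $2g+1$ with nothing received is at least $\frac14\mathbb P\{k_{g+1}\ne k_g\}$. Since $p_k(g)\ge\frac12$,

$$E[G^\pi]\le\frac n2+\frac18E\Big[\sum_gr_{k_g}(g)-\sum_g\mathbf I\{k_{g+1}\ne k_g\}\Big].$$

A bandit player can simulate the controller by pulling $k_g$. The observed reward gives the law of both slots on that channel. The even slot of any other channel is an independent coin of known bias. Apply the bound of [8] to this player, and then fix a realization of the capacities. ∎

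## Appendix

### A. Proof of Lemma 1

The bounds on $W_k$ follow by induction. From its first start within a child $J$, a chain of $I$ is a chain of $J$. Hence $V_k(I)\le S_k(I)+3$, which gives the bounds on $D_k$.

$\mathrm{Hold}(k,I)$ transmits on $k$ in every slot of $I$. It therefore sees all capacities there and can compute $D_k(I)$.

It runs lazy experts over all chains of $I$. If $|I|>1$, it adds one more expert, which simulates Hold on the four children with independent randomness. To follow an expert, the controller starts a new packet whenever that expert does. Each switch loses at most the expert's packet in progress.

The expected count $G(I)$ thus satisfies

$$G(I)\ge\max\Big\{V_k(I),\sum_JG(J)\Big\}-\kappa\sqrt{|I|}.$$

By induction, $\sum_JG(J)\ge S_k(I)-2\kappa\sqrt{|I|}$. ∎

### B. Proof of Lemma 2

We use induction on $j$, with the stronger range bound

$$|Y|_p\le6\kappa4^j(1-2^{-j})(1-\theta)^{-j}. \tag{3}$$

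The case $j=0$ is immediate.

**Range and mean.** The entries of $p'$ sum to one, and $|p'_k/p_k-1|\le2b_j|Y_A|_p\le\theta$. So $p'$ is a positive probability vector, and $|y|_{p'}\ge(1-\theta)|y|_p$ for all $y$.

Write $\hat D=\sum_{J\text{ held}}\hat D_J$. Lemma 1 gives $|\hat D|_p\le3\kappa2^j$, and the triangle inequality yields (3).

Each child is active with probability $\frac12$ and held otherwise. Hence $E[Y]=\sum_J(S(J)+D(J))=S(I)$.

**Completions.** Condition on the coin. Since $E[Y_{A'}\mid Y_A]=S(A')$,

$$E\langle p'-p,S(A')\rangle=2b_jE(Y_A,Y_{A'})_p .$$

Also, $a_{j-1}|Y_A|_p^2\ge b_j|Y_A|_p^2$ and $a_{j-1}|Y_{A'}|_{p'}^2\ge b_j|Y_{A'}|_p^2$. By induction, the expected count on the two active children is therefore at least

$$\langle p,S(A)+S(A')\rangle+b_jE|Y_A+Y_{A'}|_p^2-5\kappa(j-1)2^j .$$

Replacing $S$ by $W$ here costs at most 6. The held children yield at least $\sum_{J\text{ held}}\langle p,W(J)\rangle-\kappa2^j$. Finally,

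$$a_j|Y|_p^2\le\frac{4a_j}{1-\theta}|Y_A+Y_{A'}|_p^2+\frac{4a_j}\theta|\hat D|_p^2\le b_j|Y_A+Y_{A'}|_p^2+\tfrac32\kappa .$$

The additional losses total $6+\kappa2^j+\frac32\kappa\le5\kappa2^j$. This proves (1). ∎

### C. Proof of Lemma 3

Let $F$ be the event that period $u$ contains a weak pair of color $\chi_u$. The fair coin in slot $z_u$ gives

$$\mathbb P(F)=\tfrac12\sigma\varepsilon\,Ef(Z_u+\chi_u/L).$$

Consider the run in which any pair of period $u$ is forced to be strong. A *deviation* is an idle slot or a dropped packet that ends between $z_u$ and the end of the test window, inclusive. Let $B_0$ be the event that this run has a deviation. Let $B_1\subseteq B_0$ be the event that its first deviation contains an ON slot.

On $B_0\setminus B_1$, the first deviation either contains $z_u$ or begins just after a completion in period $u$. In the first case turn $z_u$ ON. In the second case turn the deviation's first slot ON.

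One ON slot completes nothing, so the history through this deviation is unchanged. The new outcome lies in $B_1$ and determines the old one. Under regularity, its probability is at least $q$ times as large. Hence

$$\mathbb P(B_0)\le(2/q)\,\mathbb P(B_1)+T^{-3}.$$

Now return to the true run. On $F\setminus B_0$, under regularity, the controller starts a packet just after the last ON slot of the mixing window and covers the weak pair with it. By (2), $U_u\ge2$. On $B_1$, if period $u$ has no weak pair, then $U_u\ge1$.

Given $Z$, the ON slots and the earlier capacities, a weak pair has probability at most $\varepsilon$. Therefore

$$E[U_u]\ge2\mathbb P(F)-2\varepsilon\mathbb P(B_0)+(1-\varepsilon)\mathbb P(B_1)-2T^{-3}\ge2\mathbb P(F)-3T^{-3},$$

where we used $\varepsilon=q/8$. ∎

### D. Proof of Lemma 4

We modify a few slots so that the phase flips and no acknowledgment changes.

**Traces.** A packet *examines* a pair if it covers both slots, having received nothing before. Whether an unexamined pair is weak affects no acknowledgment.

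The *trace* consists of the ON set before $z_u$ and the status of the examined pairs. It determines $\chi_u$ and the controller's actions through slot $z_u$. Given $Z$, its probability is that of the ON set times one Bernoulli factor for each examined pair.

Fix a regular trace with $\chi_u=0$.

**Gaps.** A *piece* is an idle slot or a dropped packet before $z_u$. A *gap* is a maximal run of consecutive pieces. A gap is *benign* if its first piece examines a weak pair and it ends before the next mixing window. A benign gap contains exactly two ON slots.

The gap beginning with the idle slot 1 is not benign. Let $g$ be the last gap that is not benign, and let $J$ be the packet following it, if any.

Suppose a packet examines a weak pair and survives into the next mixing window. By (2), it does not start just after a completion. It therefore follows a gap, and this gap ends between a mixing window and the next ON slot. Such a gap is not benign.

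Consequently, after $J$, every completed packet and every gap contains two ON slots, and the packet in progress at $z_u$ holds at most one. All pairs examined after $J$ thus have color $\chi_u=0$.

**The modification.** Call an ON slot *spare* if it lies in a window and is not part of a pair. If $g$ does not begin at slot 1, let $s$ be the completion slot just before it. Apply the first possible case below. Any newly formed pair is strong unless stated otherwise.

1. If $g$ contains a spare slot, turn the last one off.
2. If $g$ begins at slot 1, flip slot 1.
3. If a piece of $g$ without ON slots contains $s+1$ or the first slot of a mixing window, turn the earliest such slot ON.

In the remaining cases, $g$ contains no whole mixing window. Its ON slots therefore belong to one pair $e<e'$, and its first piece contains at least one of them.

4. If $s=e$, replace the pair by $\{s-1,s\}$. Turn off the last ON slot of the preceding mixing window.
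5. Otherwise, replace the pair by the weak pair $\{e',e'+1\}$. If $e'$ is not the last slot of $g$, turn $s+1$ ON. If it is, turn off the first mixing-window ON slot that $J$ covers before $z_u$, if there is one.

**The history is unchanged.** In cases 1–3, the changed slot lies in a piece that still completes nothing. In case 4, the packet ending at $s$ now uses $s-1$ and $s$, so it ends at the same time.

In case 5, $s$ is the last ON slot of a mixing window, and the first piece contains $e$. It cannot also contain $e'$. Otherwise it would examine a weak pair, and by (2) either $g$ would be benign or case 3 would apply. So after the change the first piece contains at most the ON slot $s+1$. There are three possibilities for the new pair.

- It lies within $g$, where it completes nothing.
- It lies within $J$, which still needs exactly one more ON slot.
- It straddles the end of $g$. Then $e'+1$ replaces the slot removed from $J$. If $J$ has no such slot, $H_u$ changes from 0 to 1.

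In this last situation the number of ON slots is unchanged. In every other situation it changes by one and $H_u$ is unchanged. Thus the new trace has the same history and has $\chi_u=1$.

**Counting preimages.** The modification creates no first piece that examines a weak pair, and it leaves later benign gaps intact. So $g$ is still the last gap that is not benign, and it can be recovered from the new trace.

At most two slots were turned off. Each lies in one of the three windows nearest to an end of $g$, or is slot 1. Any slot turned ON is determined by $g$, the new trace and the case. Hence each new trace has $O(w^2)$ preimages.

**Comparing probabilities.** By regularity, the new ON set is admissible, and its probability is at least $q^2$ times the old one. The Bernoulli factors change as follows.

- The altered test window, if any, costs a factor of at least $\varepsilon/2$.
- At most two other pairs examined in $g$ or by $J$ change color. Each costs a factor of at least $\frac12$.
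- All pairs examined after $J$ change color from 0 to 1.

To compensate for the last change, subtract $1/L$ from $Z_v$ for every test window $v$ that begins after $J$ ends. These indices form a suffix, which is a disjoint union of at most $L$ dyadic intervals. The shift therefore multiplies the joint density of the underlying variables by at least $\exp(-1)$.

Summing over traces gives

$$\mathbb P\{\chi_u=0,\ \text{regular},\ |Z_u|\le2\sqrt L\}\le\frac{Cw^2}{q^2\varepsilon}\,\mathbb P\{\chi_u=1,\ |Z_u|\le3\sqrt L\}.$$

Since $\mathrm{Var}(Z_u)=2L$, Chebyshev's inequality gives $\mathbb P\{|Z_u|\le2\sqrt L\}\ge\frac12$. The lemma follows. ∎
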